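# Junction trees for decomposable log-linear models: a superquadratic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eriksen's decomposable log-linear models are generated by events rather than by variables, and they extend the decomposable graphical models. We ask how much of the extension survives when the graphical model may use arbitrary functions of the outcome as variables and may have structural zeroes in its clique tables.

Let $J(d)$ be the least number such that every decomposable log-linear model of dimension at most $d$ is contained in such a graphical model of dimension at most $J(d)$. We prove that
$$d^{2+\varepsilon}\le J(d)\le Cd^{2.9}$$
for all large $d$, with absolute constants $\varepsilon>0$ and $C$. The lower bound already holds for context specific independence models on complete tables.

*Key words:* decomposable model, log-linear model, junction tree, context specific independence, structural zeroes, lower bound.

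## 1 Introduction

Eriksen (2005) defined decomposable log-linear models and gave closed forms for the maximum likelihood estimate and its distribution. He presents the class as much richer than the decomposable graphical models of Darroch *et al.* (1980). He also expects the propagation algorithm of Lauritzen and Spiegelhalter (1988) to carry over. We study how many parameters the larger class can save.

When the variables are fixed, the saving can be exponential. In circuit language, one tree of variables can be far less economical than a choice of trees; see Pipatsrisawat and Darwiche (2008) and, for probabilistic circuits, Zhao *et al.* (2026). Eriksen's class, however, is defined without coordinates, so a fair comparison lets the graphical model choose its own variables. Boutilier *et al.* (1996) already used auxiliary variables to express context specific independence.

Recoding defeats the usual lower bound arguments. They assume that each variable has one place in the tree, whereas a recoded variable can have a different place in each context. Padding, whose cost is studied by Shih *et al.* (2019), also becomes free, since copying a variable along a tree adds no parameter. We know of no earlier superlinear lower bound in this setting.

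Our main result is a lower bound of $d^{2+\varepsilon}$. It holds under every recoding, with structural zeroes allowed in the clique tables. We complement it with an upper bound of $O(d^{2.9})$. Thus the worst-case saving is more than quadratic and less than cubic.

The upper bound adapts ideas from normal forms for circuits (Valiant *et al.* 1983, Hrubeš *et al.* 2010) and from minor-universal trees (Gawrychowski *et al.* 2018). The lower bound extracts a tree decomposition from a single outcome, much as Komarath *et al.* (2022) do from a parse tree. One step is prompted by Bodlaender and Hagerup (1998), who showed that balancing a tree decomposition may require about three times the width. The proofs below do not depend on any of these results.

## 2 Preliminaries and notation

We first recall Eriksen's notions.

**Definition 2.1.**
Let $\Omega$ be a finite set. A **paving** $\mathcal A$ is a set of events in $\Omega$. Its **atoms** are the minimal nonempty events of the algebra it generates. A **factor** is a set of disjoint nonempty events, and it is **complete** if it covers $\Omega$.

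The space $L(\mathcal A)$ is spanned by the constants and the indicators $1_a$, $a\in\mathcal A$. The model $M(\mathcal A)$ consists of the positive distributions $P$ with $\log P\in L(\mathcal A)$. We put $\dim\mathcal A=\dim L(\mathcal A)$, which is the number of free parameters plus one. An event is **marginal** if its indicator belongs to $L(\mathcal A)$.

The paving is **decomposable** if it is the union of a **perfect sequence** of factors $f_1,\dots,f_m$. This means that $f_1$ is complete and that, for $j\ge2$,

- the union $s_j$ of $f_j$, called its **separator**, is marginal for $f_1\cup\dots\cup f_{j-1}$;
- every event of $f_j$ meets every atom of $f_1\cup\dots\cup f_{j-1}$ contained in $s_j$. □

We identify outcomes with the atoms of $\mathcal A$. We also assume $|f_j|\ge2$ for $j\ge2$, since a factor with one event changes neither the atoms nor the model. The second part of the next proposition is essentially Eriksen's. A proof is given in appendix A.

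**Proposition 2.1.** *Let $\mathcal A$ be decomposable. Then $\dim\mathcal A=|f_1|+\sum_{j\ge2}(|f_j|-1)$, and hence $|\mathcal A|<2\dim\mathcal A$. Every marginal event is a disjoint union of events of $\mathcal A$.*

**Example 2.1.** Let $A,B,C$ be binary, with $B$ and $C$ independent given $A=+$. This is Eriksen's example 2.1, and it is not graphical in $A,B,C$. Define
$$U=\begin{cases}B&A=+\\(B,C)&A=-\end{cases}\qquad V=\begin{cases}C&A=+\\ *&A=-.\end{cases}$$
The model now says that $U$ and $V$ are independent given $A$. It is decomposable graphical with cliques $AU$ and $AV$, each of which has structural zeroes. No parameter has been added. ■

### 2.1 Junction trees

The example suggests the following coordinate-free definition.

**Definition 2.2.**
A **junction tree** $\mathcal G$ on $\Omega$ is a finite tree $H$ with a complete factor $g_z$ at each node and a complete factor $g_e$ at each edge, subject to two conditions.

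- For each edge $e=zz'$, both $g_z$ and $g_{z'}$ refine $g_e$.
- Suppose events $c_z\in g_z$ are chosen so that, for each edge $e=zz'$, the events $c_z$ and $c_{z'}$ lie in the same event of $g_e$. Then $\bigcap_z c_z$ contains exactly one outcome.

We also write $\mathcal G$ for the paving $\bigcup_z g_z$, whose members are the **clique events**. □

Reading each factor as a variable gives a decomposable graphical model with structural zeroes in its clique tables. Every such model arises in this way. The restriction on the zeroes matters: with arbitrary structural zeroes, every paving would define a quasi-independence model for its indicators.

Root the tree $H$. Call $c\in g_z$ **essential** if $z$ is the root, or if $c$ is a proper subset of an event on the edge from $z$ to its parent.

**Proposition 2.2.** *The essential events form a decomposable paving which spans $L(\mathcal G)$. If an outcome $\omega$ lies in a clique event $c$, then $\omega\in c'\subseteq c$ for some essential event $c'$.*

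## 3 The cost of a junction tree

**Definition 3.1.**
For a decomposable paving $\mathcal A$, let $J(\mathcal A)$ be the least dimension of a junction tree $\mathcal G$ on $\Omega$ with $M(\mathcal A)\subseteq M(\mathcal G)$. Let $J(d)$ be the maximum of $J(\mathcal A)$ over decomposable pavings with $\dim\mathcal A\le d$. □

The upper bound is proved in appendix B.

**Theorem 3.1.** *Let $\mathcal A$ be decomposable of dimension $d$. Let $k\le d$ be the largest number of events of $\mathcal A$ containing one outcome. Then $M(\mathcal A)$ is contained in a junction tree model of dimension $O(dk^{1.9})$, whose clique tables have $O(dk^{2.9})$ nonempty cells in total. In particular, $J(d)=O(d^{2.9})$.*

Ordinary junction tree propagation therefore applies to all of Eriksen's models at polynomial cost. To condition on a marginal event, write its complement as a disjoint union of clique events and set those entries to zero.

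Our main theorem limits how far this simulation can be improved. A *cylinder event* in a contingency table is an event that fixes the values of some variables.

**Theorem 3.2.** *There is an $\varepsilon>0$ such that, for every sufficiently large $d$, some decomposable paving $\mathcal A$ of cylinder events in a complete contingency table satisfies*
$$\dim\mathcal A\le d,\qquad J(\mathcal A)\ge d^{2+\varepsilon}.$$
*If each event of $\mathcal A$ is required to involve at most three variables, the same holds with $d^{2-o(1)}$ in place of $d^{2+\varepsilon}$.*

The bound also applies to almost every single distribution in $M(\mathcal A)$. Indeed, there are only finitely many spaces $L(\mathcal G)$ on $\Omega$, and those which do not contain $L(\mathcal A)$ meet it in proper subspaces.

## 4 The models behind the lower bound

**Example 4.1.** Let a context variable select one of several trees on the same binary variables, and let the variables be Markov with respect to the selected tree. A junction tree can handle this by giving each context its own branch. Now attach a large submodel to every leaf. Separate branches then need separate copies of these submodels. We shall make such copying unavoidable and repeat it at many levels. ■

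**Definition 4.1.**
A **pattern** with $b$ leaves is a rooted tree in which each inner node has two children and the leaves are labelled bijectively by $1,\dots,b$.

A **hierarchy** is a rooted tree whose nodes are called **units**. An inner unit $v$ with $b_v\ge2$ children has

- a list of at least two patterns with $b_v$ leaves;
- a context variable $\xi_v$, which selects an entry of the list;
- $b_v-2$ auxiliary nodes of its own.

We draw each pattern with $v$ as its root, the auxiliary nodes as its other inner nodes, and the children of $v$ as its leaves. Units and auxiliary nodes are called **sites**. Each vector $\xi=(\xi_v)$ thus gives a rooted tree $T_\xi$ on the same set of sites.

Each unit is either **thin** or **thick**, and its auxiliary nodes have the same type. The parent of a thick unit must be thick. Fix an integer $\ell\ge1$. A site $p$ carries binary variables $y_p=(y_{p,1},\dots,y_{p,\ell_p})$, where $\ell_p=1$ for thin sites and $\ell_p=\ell$ for thick sites. The outcome space is the complete table of all the variables $\xi_v$ and $y_{p,i}$.

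The **paving of the hierarchy** is given by the following sequence of factors. First split $\Omega$ by the value of $y_{\rm root}$. Then visit the inner units $v$, parents before children, and do the following.

1. Split each event $\{y_v=\alpha\}$ by the value of $\xi_v$.
2. For each value $j$ of $\xi_v$, visit the edges $p\to q$ of pattern $j$ from the root downwards. For $i=1,\dots,\ell_q$, split each event
$$\{\xi_v=j,\ (y_{p,i},\dots,y_{p,\ell_p},y_{q,1},\dots,y_{q,i-1})=\alpha\}$$
by the value of $y_{q,i}$. □

**Proposition 4.1.** *The paving of a hierarchy is decomposable. The events $\{\xi_v=j\}$ and $\{y_p=\alpha\}$ are marginal. So are the events $\{\xi_v=j,\ y_{p,i}=\alpha,\ y_{q,i}=\beta\}$, where $p\to q$ is an edge of pattern $j$ at $v$ and $i\le\ell_q$.*

A small junction tree for this model must accommodate every $T_\xi$, in the following sense.

**Definition 4.2.**
Let $\phi$ map some of the nodes of a tree $T$ to nodes of a tree $H$. It is **$t$-tame** if, for each node $z$ of $H$, one can delete at most $t$ nodes of $T$ so that the mapped nodes of each remaining component go into a single component of $H-z$.

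The **span** of a set of nodes is the smallest subtree containing them. □

**Lemma 4.1.** *Let $\mathcal A$ be the paving of a hierarchy. Let $\mathcal G$ be a junction tree with tree $H$ and dimension $D$, such that $M(\mathcal A)\subseteq M(\mathcal G)$ and $2D<2^t$. Then there are sets $Z_u$ of nodes of $H$, indexed by the leaves $u$ of the hierarchy, with*
$$\sum_u|Z_u|\le2Dt,$$
*and for every $\xi$ there is a $t$-tame map $\eta_\xi$ from all the sites of $T_\xi$ to $H$ with $\eta_\xi(u)\in Z_u$ for every leaf $u$. If $t=3\ell$, then $\eta_\xi$ is $2$-tame on the subtree of thick sites.*

It remains to show that the sets $Z_u$ must be large. We do this one level at a time.

**Definition 4.3.**
A **host** is a rooted tree $H$ with at most two children per node, together with a finite set of **markers**. Each marker has a label and sits at a node.

A **$t$-placement** of a pattern assigns to each leaf a marker with the same label, in such a way that the resulting map to $H$ is $t$-tame. We also use the term for such an assignment on a specified subset of the leaves.

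A node $z$ is **balanced** for a placement if no component of $H-z$ receives more than three quarters of the leaves. A balanced node lies in the span of the placement. □

**Lemma 4.2.** *There is an absolute constant $c$ with the following property. For every sufficiently large even $B$ and every $t\ge2$, there is a list of $B^4$ patterns with $B$ leaves such that, for any host with $n$ markers, we can find*

- *a pattern $T$ in the list, and*
- *a set of at most $t^cn/B^2$ nodes which contains a balanced node for every $t$-placement of $T$.*

Iterating this lemma gives the exponent $2$. The further gain comes from the thick sites.

**Lemma 4.3.** *There is a constant $b$ such that, for any host with $n$ markers, we can find*

- *a pattern $T$ with $b$ leaves, and*
- *a set of at most $n/(2b^2)$ nodes which meets the span of every $2$-placement of $T$.*

Proposition 4.1, lemma 4.1 and theorem 3.2 are proved in appendix C. Lemmas 4.2 and 4.3 are proved in appendix D.

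## 5 Concluding remarks

Recoding and structural zeroes in the cliques reduce the advantage of decomposable log-linear models over decomposable graphical models to a polynomial. They cannot reduce it to a quadratic.

We have not determined the exponent. The value of $\varepsilon$ given by our proof is very small, and the lists in lemma 4.2 are obtained by random choice. The lower bound concerns exact containment in a junction tree model. It does not cover approximation, or propagation algorithms that work directly on a perfect sequence.

## References

Bodlaender, H. L. and Hagerup, T. (1998). Tree decompositions of small diameter. In *Mathematical Foundations of Computer Science*.

Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. In *Uncertainty in Artificial Intelligence*.

Darroch, J. N., Lauritzen, S. L., and Speed, T. P. (1980). Markov fields and log-linear interaction models for contingency tables. *Ann. Statist.*, **8**, 522–39.

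Eriksen, P. S. (2005). *Decomposable log-linear models*. Report R-2005-16, Department of Mathematical Sciences, Aalborg University.

Gawrychowski, P., Kuhn, F., Łopuszański, J., Panagiotou, K., and Su, P. (2018). Labeling schemes for nearest common ancestors through minor-universal trees. In *ACM–SIAM Symposium on Discrete Algorithms*.

Hrubeš, P., Wigderson, A., and Yehudayoff, A. (2010). Relationless completeness and separations. In *IEEE Conference on Computational Complexity*.

Komarath, B., Pandey, A., and Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. In *International Colloquium on Automata, Languages, and Programming*.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988). Local computations with probabilities on graphical structures and their application to expert systems. *J. Roy. Statist. Soc. Ser. B*, **50**, 157–224.

Pipatsrisawat, K. and Darwiche, A. (2008). New compilation languages based on structured decomposability. In *AAAI Conference on Artificial Intelligence*.

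Shih, A., Van den Broeck, G., Beame, P., and Amarilli, A. (2019). Smoothing structured decomposable circuits. arXiv:1906.00311.

Valiant, L. G., Skyum, S., Berkowitz, S., and Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, **12**, 641–4.

Zhao, Z., Liu, X., Zhang, M., and Liu, A. (2026). The expressivity boundary of probabilistic circuits: a comparison with large language models. arXiv:2605.12940.

## A Properties of pavings and junction trees

### A.1 Proof of proposition 2.1

We use induction on $m$, the case $m=1$ being clear. Let $L'=L(f_1\cup\dots\cup f_{m-1})$. By the two conditions on $f_m$, a combination $\sum_{a\in f_m}\lambda_a1_a$ belongs to $L'$ exactly when all the $\lambda_a$ are equal. This gives the dimension formula.

For the last statement, we show that every $\varphi\in L(\mathcal A)$ with nonnegative integer values is a sum of indicators of events of $\mathcal A$. Since $1_{s_m}\in L'$, we may write
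$$\varphi=\psi+\sum_{a\in f_m}\lambda_a1_a,\qquad \psi\in L',\quad\min_a\lambda_a=0.$$
An event $a$ with $\lambda_a=0$ meets every earlier atom in $s_m$, so every value of $\psi$ is a value of $\varphi$. Each $\lambda_a$ is a difference of two values of $\varphi$, hence a nonnegative integer. Now apply the induction hypothesis to $\psi$. □

### A.2 Proof of proposition 2.2

Suppose $\omega$ and $\omega'$ lie in the same event of $g_e$. Take the clique events of $\omega$ on one side of $e$ and those of $\omega'$ on the other. By definition 2.2, the two ways of doing this give outcomes $\omega_1$ and $\omega_2$, and
$$\varphi(\omega_1)+\varphi(\omega_2)=\varphi(\omega)+\varphi(\omega'),\qquad\varphi\in L(\mathcal G).\tag{1}$$
We call this an *exchange* at $e$.

Begin a sequence with the factor at the root, and visit the other nodes $z$, parents before children. Let $e$ be the edge above $z$. For each $s\in g_e$ which contains at least two events of $g_z$, append the factor formed by those events.

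Inductively, all clique events at visited nodes are marginal for the sequence, so $s$ is marginal. An exchange at $e$ moves any outcome of $s$ into any prescribed event of the new factor, without changing its membership in earlier events. The sequence is therefore perfect. It consists of the essential events and spans $L(\mathcal G)$.

Finally, an inessential clique event containing $\omega$ equals an event on the edge above it. It therefore contains the clique event of $\omega$ at the parent. Moving upwards, we reach an essential event. □

## B Proof of theorem 3.1

### B.1 Derivations

By proposition 2.1, each separator $s_j$ is a disjoint union of events from earlier factors. Fix such a union, and say that its events *call* $f_j$. A *derivation* starts with $f_1$, chooses one of its events, and continues recursively with every factor called by that event.

Derivations correspond bijectively to outcomes. To see this, let $w(a)$ count the occurrences of $a$ in a derivation. Then
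$$\sum_{a\in f_1}w(a)=1,\qquad \sum_{a\in f_j}w(a)=\sum_{a\text{ calls }f_j}w(a)\quad(j\ge2).$$
Suppose that on the first $j-1$ factors, $w$ records which events contain a certain atom. The right side is then $1$ if this atom lies in $s_j$, and $0$ otherwise. Since each event of $f_j$ meets each atom in $s_j$, the supposition extends to the first $j$ factors.

By induction, the chosen events are exactly those containing some outcome, and each occurs once. Conversely, an outcome determines its derivation by always choosing the event that contains it.

Let $\mu(f)$ be the largest number of choices in a derivation started at the factor $f$, so that $\mu(f_1)=k$. The *size* of a list of factors is the sum of their values of $\mu$. The list called by an event of $f$ has size at most $\mu(f)-1$.

### B.2 The tree

For $p\ge1$, let $2^{\nu(p)}$ be the largest power of two dividing $p$, and put
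$$\lambda(p)=\begin{cases}\lceil3p/4\rceil-1&\text{if $p$ is a power of two,}\\2^{\nu(p)+1}-1&\text{otherwise.}\end{cases}$$
For integers $\alpha\ge\beta\ge1$ there is an integer $p=p(\alpha,\beta)$ with
$$\alpha<p\le\alpha+\beta,\qquad\lambda(p)\ge\beta.\tag{2}$$
Indeed, choose $i$ with $2^i\le\beta<2^{i+1}$, and let $p$ be the largest multiple of $2^i$ not exceeding $\alpha+\beta$. Then $p>\alpha$ and $p\ge2^{i+1}$. If $p>2^{i+1}$, then $\lambda(p)\ge2^{i+1}-1\ge\beta$. If $p=2^{i+1}$, then $2\beta<3\cdot2^i$, so $\beta<3p/4$.

Let $H_0$ be empty. Let $H_p$ have a root of *rank* $p$, with first subtree $H_{p-1}$ and second subtree $H_{\lambda(p)}$. To count its nodes, put
$$u_i=|H_{2^i-1}|,\qquad v_i=|H_{\lambda(2^i)}|,\qquad r_i=\sum_{0<q<2^i}(1+u_{\nu(q)+1}).$$
For $i\ge1$,
$$r_i=2r_{i-1}+1+u_i,\qquad u_{i+1}=u_i+1+v_i+r_i,\qquad v_{i+1}=u_i+1+v_i+r_{i-1}.$$
Since $v_1=1$ and $r_0=0$, these give $v_{i+1}=r_i+1$, and hence
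$$u_{i+1}=2u_i+3v_i,\qquad v_{i+1}=u_i+2v_i.$$
The larger eigenvalue is $2+\sqrt3<2^{1.9}$. Thus $|H_k|=O(k^{1.9})$.

### B.3 The factors

We run the derivations on $H_k$. The root receives the list $(f_1)$. A node of rank $p$ acts on the list it receives as follows.

- Suppose the list is a single factor $f$ with $\mu(f)=p$. The node chooses an event of $f$ and passes the list called by that event, in a fixed order, to its first child.
- Suppose the list has at least two factors. Divide it into its first factor and the rest, and let $\alpha\ge\beta$ be the two sizes. If $p=p(\alpha,\beta)$, the node passes the larger part to its first child and the smaller to its second. Ties are broken by a fixed rule.
- In all other cases the node passes the list unchanged to its first child.

A child which is not mentioned receives the empty list. By (2), each newly formed nonempty list enters a subtree of rank at least its size. It then descends through consecutive ranks until it is processed. Hence runs correspond bijectively to derivations, and so to outcomes.

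Let $g_e$ classify the outcomes by the list passed along $e$. Let $g_z$ classify them by the list received at $z$ and the event chosen there, if any. A compatible choice of clique events is precisely a run, so this is a junction tree. Each $a\in\mathcal A$ is the disjoint union over $z$ of the clique events "$a$ is chosen at $z$". Therefore $L(\mathcal A)\subseteq L(\mathcal G)$.

Only clique events which involve a choice can be essential. Proposition 2.2 gives $\dim\mathcal G\le|\mathcal A||H_k|=O(dk^{1.9})$. Every list that occurs is a single factor or a suffix of a called list, so each $g_z$ has $O(dk)$ events. □

## C Proof of the lower bound

### C.1 Proof of proposition 4.1

We use induction along the sequence. In step 2, a separator with $i\ge2$ is a disjoint union of events introduced at $i-1$. The events introduced at $i=\ell_q$ fix all of $y_q$, so they make $\{\xi_v=j,\ y_q=\alpha\}$ marginal. Together with step 1, this supplies the separators with $i=1$. Summing over $j$ makes $\{y_q=\alpha\}$ marginal, which supplies the separators of step 1 at the next level. The other events in the statement are also disjoint unions of events of the paving.

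Each factor after the first splits its separator by one variable. Changing that variable keeps an outcome inside the separator, and every earlier event involving that variable is disjoint from the separator. The change therefore preserves the earlier atom, so the sequence is perfect. □

### C.2 Proof of lemma 4.1

Call the variables $y_{p,i}$ *bits*. Let $Z_u$ consist of the nodes carrying an essential event on which $y_{u,1}$ is constant and at most $t$ bits in all are constant. There are fewer than $2D$ essential events, so $\sum_u|Z_u|\le2Dt$.

Fix $\xi$, and let $\Omega_\xi$ be the set of outcomes with this context vector. The essential events which contain less than a fraction $1/(2D)$ of $\Omega_\xi$ cannot cover it. Choose $\omega\in\Omega_\xi$ outside all of them.

Let $c_z$ be the clique event of $\omega$ at $z$. The *bag* at $z$ is the set of bits which are constant on $c_z\cap\Omega_\xi$. By proposition 2.2, $c_z$ contains at least a fraction $1/(2D)>2^{-t}$ of $\Omega_\xi$. So every bag has fewer than $t$ bits.

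By propositions 2.1 and 2.2, a marginal event containing $\omega$ contains an essential event containing $\omega$. Applying this to the events of proposition 4.1 gives two facts.

- For each site $p$ there is a node $z=\eta_\xi(p)$ such that $c_z$ is essential and $y_p$ is constant on $c_z$. In particular, $\eta_\xi(u)\in Z_u$ for every leaf $u$.
- For each edge $p\to q$ of $T_\xi$ and each $i\le\ell_q$, some bag contains both $y_{p,i}$ and $y_{q,i}$.

Moreover, the nodes whose bags contain a given bit $y$ form a subtree. Suppose $y$ is in the bags at $z_1$ and $z_2$, and let $z$ lie strictly between them. Take $\omega'\in c_z\cap\Omega_\xi$ and exchange it with $\omega$ at the edge from $z$ towards $z_1$. This gives $\omega_1\in c_{z_1}$ and $\omega_2\in c_{z_2}$. Applying (1) to the context indicators shows that both lie in $\Omega_\xi$. Hence $y(\omega_1)=y(\omega_2)=y(\omega)$, and (1) gives $y(\omega')=y(\omega)$.

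Now fix $z$, and delete the sites whose first bit is in the bag at $z$. For each remaining site $p$, the subtree belonging to $y_{p,1}$ avoids $z$ and contains $\eta_\xi(p)$. The subtrees of adjacent sites intersect. This proves that $\eta_\xi$ is $t$-tame.

If $t=3\ell$, there is an $i\le\ell$ such that the bag at $z$ contains at most two bits with second index $i$. The same argument, applied to the $i$th bits of the thick sites, proves the last statement. □

### C.3 Proof of theorem 3.2

Let $b$ be the constant of lemma 4.3. For a large integer $\kappa$, put
$$B=2^\kappa,\qquad\ell=\kappa^2,\qquad t=3\ell,\qquad h=\Big\lfloor\frac{\ell}{3\log_2b}\Big\rfloor .$$
Take a hierarchy of height $\kappa+h$ with all leaves at height $0$, as follows.

- Units of height $1,\dots,\kappa$ have $B$ children and use the list of lemma 4.2.
- Higher units have $b$ children and use the list of all patterns with $b$ leaves.
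- Units of height at least $\kappa$ are thick, and the others are thin.

There are at most $b^h2^\ell$ thin inner units, each contributing $O(B^5)$ events. There are at most $2b^h$ thick units, each contributing $O(B^5\ell2^\ell)$ events. Hence
$$\log_2\dim\mathcal A\le\big(\tfrac43+o(1)\big)\ell.\tag{3}$$

Let $\mathcal G$ be a junction tree of dimension $D$ whose model contains $M(\mathcal A)$. We may replace a node by several copies joined by edges carrying its own factor. So we may assume that each node has at most two children. Suppose first that $2D<2^t$, and apply lemma 4.1.

The *block* of a unit $v$ consists of $v$ and the sites below it in $T_\xi$. If $v$ is thin, let $S_\xi(v)$ be the span of the image of its block under $\eta_\xi$. If $v$ is thick, use only the thick sites of the block.

Working upwards, we choose a value of $\xi_v$ and a set of nodes $Z_v$ such that

> $Z_v$ meets $S_\xi(v)$ for every $\xi$ which agrees with the choices made at and below $v$.

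At the leaves we use the sets of lemma 4.1. At an inner unit $v$, put a marker labelled $v'$ at each node of $Z_{v'}$, for each child $v'$. For any $\xi$ agreeing with the choices below $v$, select $\phi(v')\in Z_{v'}\cap S_\xi(v')$.

The map $\phi$ is a $t$-placement of the pattern selected by $\xi_v$. Indeed, take the set of deleted sites for $\eta_\xi$ at a node $z$. Discard those outside the block of $v$, and replace those in the block of a child by that child. If a child $v'$ is not deleted, its whole block is mapped into the component of $H-z$ containing $\eta_\xi(v')$, and so $\phi(v')$ lies there too. If the children are thick, the same argument on the thick sites shows that $\phi$ is a $2$-placement.

There are now three cases.

*Height less than $\kappa$.* Choose $\xi_v$ and $Z_v$ by lemma 4.2. Then $Z_v$ meets the span of $\phi$, which lies in $S_\xi(v)$.

*Height $\kappa$.* Again use lemma 4.2. We must check that a balanced node $z$ lies in $S_\xi(v)$. If it does not, then $S_\xi(v)$ lies in one component $C$ of $H-z$. Consider the at most $t$ deleted sites for $\eta_\xi$ at $z$. For all but at most $2t$ children $v'$, no site of the block of $v'$ is deleted, and neither is the parent of $v'$ in $T_\xi$. That parent is thick, so $\phi(v')\in C$. Since $B>8t$, the node $z$ is not balanced.

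*Height greater than $\kappa$.* Choose $\xi_v$ and $Z_v$ by lemma 4.3. Again $Z_v$ meets the span of $\phi$, which lies in $S_\xi(v)$.

The set obtained at the root is nonempty. Multiplying the bounds from the successive levels gives
$$1\le2Dt\,\Big(\frac{t^c}{B^2}\Big)^{\kappa}\Big(\frac1{2b^2}\Big)^h.\tag{4}$$
Since $\kappa\log t=o(\ell)$, it follows that
$$\log_2D\ge\Big(\frac83+\frac1{3\log_2b}-o(1)\Big)\ell.\tag{5}$$
If instead $2D\ge2^t=2^{3\ell}$, then (5) holds directly.

By (3) and (5), the exponent is at least $2+1/(4\log_2b)-o(1)$. Consecutive values of $\ell=\kappa^2$ have ratio tending to one. The first statement therefore holds for all large $d$, with $\varepsilon=1/(5\log_2b)$.

For the second statement, take $h=0$ and make every unit thin. Each event then involves at most three variables, and $\log_2\dim\mathcal A\le(1+o(1))\ell$. Only the argument of the first case is needed, and (4) gives $\log_2D\ge(2-o(1))\ell$. □

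## D Properties of placements

### D.1 Preparations

We may assume that the markers sit at distinct leaves of the host. To arrange this, insert a path immediately above each node $z$ and hang the markers of $z$ from it as new leaves. A placement remains a placement, because the deleted set for $z$ also works for all the nodes added at $z$. Contracting the added nodes back to $z$ preserves both being balanced and lying in the span. In what follows, a node counts as lying below itself and as one of its own ancestors.

*Cutting.* Given $n$ markers and $\theta>0$, one can remove at most $n/\theta$ nodes so that each component has at most $\theta$ markers. To do so, repeatedly remove a lowest node with more than $\theta$ markers still attached below it. We call this *cutting at $\theta$*.

*Clusters.* A *cluster* of a pattern is the set of leaves below one of its nodes, or the empty set. In a $t$-placement,
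$$\text{the leaves sent below a host node form a symmetric difference of }3t+1\text{ clusters.}\tag{6}$$
To see this, colour the nodes of the pattern so that the colour is constant on each remaining component and records, at each placed leaf, whether it is sent below the host node. The colour changes along at most $3t$ edges. Each such edge contributes a cluster, and the colour of the root contributes one more. For a placement of a subset $X$, the clusters are intersected with $X$.

**Lemma D.1.** *For $t\ge2$ there is a number $\gamma=\gamma(t)\le t^{O(1)}$ with the following property. Label the $b$ leaves of a fixed rooted binary tree uniformly at random. If $X$ is a fixed set of $s\ge1$ leaves and $Y$ a fixed set of markers, then*
$$\Pr(X\text{ has a $t$-placement into }Y)\le\Big(\frac{\gamma|Y|}{sb}\Big)^s.$$

*Proof.* We first count the $t$-tame bijections from $X$ to a given set of $s$ markers, ignoring labels.

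A set of $r\ge2$ markers has between $r/3$ and $2r/3$ of its members below some host node. Split it there, and continue recursively with both parts. A bijection is determined by the corresponding splits of the preimages.

Clusters have at most $2r$ different intersections with a set of $r$ leaves. By (6), a split of $r$ leaves therefore has at most $\min\{2^r,(2r)^{3t+1}\}$ possibilities. Charge the logarithm of this number equally to the $r$ markers, so that each pays
$$\min\{1,\ (3t+1)\log_2(2r)/r\}.$$
For a given marker, $r$ decreases by a factor of at least $3/2$ at each split. The splits with $r\le t^3$ cost it $O(\log t)$ in total, and the others cost $O(1)$. Thus there are at most $t^{c's}$ bijections, for an absolute constant $c'$.

There are at most $(e|Y|/s)^s$ choices of the image. A given bijection respects the labels with probability at most $(b-s)!/b!\le(e/b)^s$. Take $\gamma=e^2t^{c'}$. □

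Let $b$ be even. A marker set $Y$ induces a rooted binary tree with leaf set $Y$. Say that $Y$ *admits* a pattern if some $b/2$ leaves have a $t$-placement in this induced tree. This is so whenever a $t$-placement in the host sends at least half of the leaves to $Y$. Lemma D.1 and a union bound over $X$ give
$$|Y|\le\frac{b^2}{32\gamma}\quad\Longrightarrow\quad\Pr(Y\text{ admits the pattern})\le2^b16^{-b/2}=2^{-b}.\tag{7}$$

### D.2 Proof of lemma 4.2

Take $B^4$ independent random labellings of a fixed binary tree with $B$ leaves. By (7), a given set of at most $B^2/(32\gamma)$ markers admits $B^2$ or more of them with probability at most $(B^42^{-B})^{B^2}$.

Only the labelled induced tree matters here, and there are at most $(8B)^{B^2}$ such trees. For large $B$ we can therefore fix a list such that every marker set of this size, in every host, admits at most a fraction $B^{-2}$ of the list.

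Given a host, cut it at $B^2/(32\gamma)$. By averaging, there is a pattern $T$ in the list such that the components whose markers admit $T$ contain at most $n/B^2$ markers in total. Collect the nodes of these markers and the cut nodes, and let $Z$ be the closure of this set under lowest common ancestors. The closure at most doubles the size, so
$$|Z|\le2(32\gamma+1)n/B^2\le t^cn/B^2.$$
It also ensures that each component of $H-Z$ has at most two neighbours in $Z$, one above and one below.

Suppose a $t$-placement of $T$ has no balanced node in $Z$. Choose a node $z_0$ such that no component of $H-z_0$ receives more than half of the leaves. It is balanced, so it lies in a component $C$ of $H-Z$.

For a neighbour $z\in Z$ of $C$, some component of $H-z$ receives more than $3B/4$ leaves. By the choice of $z_0$, this is the component containing $z_0$. Thus fewer than $B/4$ leaves are sent to $z$ or beyond it, and $C$ receives more than $B/2$ leaves.

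The component of the original cut which contains $C$ then admits $T$. All its markers lie in $Z$, so $C$ contains no marker. This is a contradiction. □

### D.3 Proof of lemma 4.3

The idea is to find many shapes of pattern which must use disjoint sets of markers, and then to choose a shape whose set is small.

Let $\gamma=\gamma(2)$ and $M=\lceil6(32\gamma+1)\rceil$. Choose a power of two $K\ge\max\{64,2\gamma\}$ so large that
$$K\ge600MR,\qquad\text{where }R=(24M\log_2K+3)^7.$$
Finally, let $b$ be a power of two which is sufficiently large in terms of $K$ and $M$.

**Choice of the shape.** Cut the host at $6b^2$, and call the components *regions*. For a node $z$ of a region, let $W(z)$ count the markers of the region below $z$. Ancestors are taken within the region. Put
$$I_j=[\,b^2K^{-6j-3},\ b^2K^{-6j}\,],\qquad j\ge1.$$
The *type* of a marker in a region is the least $j$ such that none of its ancestors has $W(z)\in I_j$. Let $Y_m$ consist of the markers of type $2m-1$ or $2m$. These sets are disjoint, so we can fix $m\le M$ with $|Y_m|\le n/M$.

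Put $Q=bK^{-12m+10}$. A *caterpillar* is a rooted binary tree whose inner nodes form a downward path, called its spine. Obtain $T$ from a complete binary tree with $b/Q$ leaves by replacing each leaf by a caterpillar with $Q$ leaves. Label $T$ uniformly at random.

For a $2$-placement inside a region, let $N(z)$ count the leaves sent below $z$. Call a region *good* if all $2$-placements of $T$ inside it satisfy
$$W(z)\ge bN(z)/K\qquad\text{whenever }N(z)\ge\sqrt b.\tag{8}$$
In one region there are at most $12b^2$ possibilities for the set of markers below $z$. By (6), there are at most $(2b)^7$ possibilities for the set of leaves sent there. Lemma D.1 shows that the region fails to be good with probability at most
$$12b^2(2b)^72^{-\sqrt b}\le\frac1{6b^2}.\tag{9}$$

**Claim.** *A $2$-placement of $T$ inside a good region sends at least half of the leaves to $Y_m$.*

We identify each leaf with its marker, and discard three sets of at most $b/10$ leaves each.

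*Step 1: comparing the two counts.* The highest nodes with $W(z)>60bN(z)$ are incomparable. Together they receive at most $6b^2/(60b)=b/10$ leaves, which we discard. Every ancestor of a remaining leaf satisfies
$$W(z)\le KbN(z).\tag{10}$$

*Step 2: large scales are visited.* Fix $1\le j\le2m-2$, and put $\sigma=bK^{-6j-2}\ge Q$. We bound the number of leaves which have no ancestor with $N(z)\in[\sigma,K\sigma]$.

For such a leaf, let $z$ be its lowest ancestor with $N(z)>K\sigma$. The leaf lies below a child $z'$ with $N(z')<\sigma$, and $z$ has only one such child. Charge the leaves below $z'$ to the integers in $(N(z)-N(z'),N(z)]$, one leaf to each. Along a downward path these intervals are disjoint.

Clusters are nested or disjoint. So (6) shows that $N(z)$ is a signed sum of at most seven cluster sizes. Each cluster size is either less than $\sigma$ or a power of two in $[\sigma,b]$. Hence $N(z)$ is within $7\sigma$ of one of at most $(2\log_2(b/\sigma)+3)^7\le R$ fixed numbers. It follows that at most $15\sigma R$ leaves are charged along any downward path.

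For $S=K\sigma,2K\sigma,4K\sigma,\dots$, the nodes with $S<N(z)\le2S$ form at most $b/S$ downward paths. The number of charged leaves is therefore at most $30Rb/K$. Summing over $j$ gives at most $60MRb/K\le b/10$ leaves, which we discard.

By (8) and (10), each remaining leaf has an ancestor with $W(z)\in I_j$ for every $j\le2m-2$.

*Step 3: small scales are skipped.* Put $\rho=Q/128$. Call a leaf *central* if it is not among the first or last $2\rho$ leaves of its caterpillar. Call a host node $z$ *narrow* if $N(z)<\rho$ and at least three central leaves lie below it. We show that a narrow node has at most one narrow child.

Consider the at most two deleted nodes of $T$ for a narrow node $z$. Each of them equals, or is the parent of, at most one central leaf. So some central leaf $x$ below $z$ remains attached to its spine. Its component is sent below one child of $z$ and has fewer than $\rho$ leaves. The deleted nodes must therefore be two nodes of this spine, one on each side of $x$.

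The other components are two single leaves, an upper part and a lower part. The upper part contains another caterpillar, and the lower part has at least $\rho$ leaves, so neither is sent below $z$. Thus one child of $z$ receives all but at most two of the leaves below $z$, and the other child is not narrow.

The narrow nodes consequently form downward paths with incomparable top nodes. We discard the following leaves.

- The leaves which are not central. There are $b/32$ of them.
- On each of these paths, with top node $z^*$, the leaves below a node with $N(z)<N(z^*)/32$. There are at most $b/32$ of them in total.
- The central leaves below a node which has $\sqrt b\le N(z)<\rho$ but is not narrow. There are at most $\sqrt b$ highest such nodes, so this removes at most $2\sqrt b$ leaves.

The total is at most $b/10$. For a remaining leaf, all values $N(z)\in[\sqrt b,\rho)$ at its ancestors are within a factor $32$ of each other.

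Suppose a remaining leaf had ancestors with $W$-values in both $I_{2m-1}$ and $I_{2m}$. By (10) and then (8), their $N$-values lie in
$$[\,bK^{-6j-4},\ bK^{-6j+1}\,],\qquad j=2m-1,\ 2m,$$
respectively. Both intervals lie in $[\sqrt b,\rho)$, and they are separated by a factor $K>32$. This is impossible.

Hence each remaining leaf has type $2m-1$ or $2m$. At least $7b/10$ leaves remain, which proves the claim.

**The set of nodes.** Let $Z$ be the union of the following three sets.

1. The nodes removed in forming the regions. There are at most $n/(6b^2)$ of them.
2. The nodes of all markers in regions which are not good. By (9), their expected number is at most $n/(6b^2)$.
3. The nodes removed by a separate cut of the whole host at $b^2/(32\gamma)$, counting only the markers of $Y_m$, together with the nodes of the $Y_m$-markers in each component where those markers admit $T$. By (7), the expected size of this set is at most
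$$|Y_m|\Big(\frac{32\gamma}{b^2}+2^{-b}\Big)\le\frac{(32\gamma+1)n}{Mb^2}\le\frac n{6b^2}.$$

Some labelling of $T$ therefore has $|Z|\le n/(2b^2)$.

Suppose the span of a $2$-placement of $T$ avoids $Z$. It then lies in a good region and in one component of the second cut. By the claim, the $Y_m$-markers of that component admit $T$. Their nodes belong to $Z$, and the placement uses some of them. This contradiction completes the proof. □
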